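# Attainable Eigenvalue Counts and Jointly Optimal Bounds from Krylov Subspaces

Claude

*Autonomous unpublished manuscript*

Suppose that $j$ steps of the single-vector Lanczos process have been applied, in exact arithmetic and without breakdown, to a real symmetric matrix of order $n>j$. The harmonic Ritz values give Lehmann's intervals, each of which is optimal on its own. We determine what the same data imply for any number of intervals at once. Prescribed numbers of eigenvalues between given shifts are attainable if and only if they satisfy a finite family of inertia inequalities, one for each union of the intervals. Unions of at most $\min(j,n-j)$ intervals suffice, and this number cannot be lowered for any data. When the counts are known, each eigenvalue ranges over an open interval whose finite ends are shifts or harmonic Ritz values for a subset of the shifts. This interval can be shorter than the one given by Lehmann's bounds at the same shifts by an arbitrarily large factor.

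KEY WORDS Lanczos process, harmonic Ritz values, Lehmann intervals, inertia, inverse eigenvalue problem, positive quadrature

## 1. Introduction

A Krylov subspace reveals only part of a symmetric matrix $A$, so an eigenvalue bound drawn from it must hold for every matrix that would have produced the same Lanczos coefficients. Paige, Parlett and van der Vorst [12] showed that the harmonic Ritz values for a shift $\mu$ are the ends of Lehmann's intervals [8,9]. The interval from $\mu$ to the $i$th harmonic Ritz value on either side contains at least $i$ eigenvalues, and it cannot be shortened unless more is known about $A$. Kahan's formulation is in [13, Ch. 10], and later developments can be found in [1,2,14].

This optimality concerns one interval at a time. The matrix that is extreme for one interval need not be extreme for another, so two questions remain. Which numbers of eigenvalues can occur in several intervals together? And what are the best bounds when more is known, namely the order of $A$ and the inertia of $A-\mu I$ for several shifts?

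We answer both questions for the single-vector process in exact arithmetic. To a union $\Omega$ of intervals we attach an integer $\nu(\Omega)$, the number of nonpositive eigenvalues of a band matrix formed from the Lanczos coefficients. For one bounded interval it is Lehmann's count. It is easy to see that $\Omega$ contains at least $\nu(\Omega)$ eigenvalues. Our main result, Theorem 2, is the converse: *these inequalities are the only restrictions on the eigenvalue counts*, even when the order $n$ is prescribed. After $j$ steps the inequalities for single intervals, including half-lines and exteriors of intervals, form a complete set exactly when $j=1$ or $n=j+1$.

The closest earlier results belong to the theory of moments. Our band matrices are the localizing matrices of that theory, see [4,10], and counting points by the inertia of such forms goes back to Hermite and Sylvester. The case in which several intervals are to contain no eigenvalues, the order being unrestricted, is the classical moment problem with gaps [7,11]. Derkach and Malamud [5] describe, in terms of boundary conditions, the self-adjoint extensions that put given numbers of eigenvalues into the gaps of a Hermitian operator. Minimal quadrature rules with some nodes prescribed exactly are treated in [3,10], where nodes at infinity and the pencils of Section 6 also occur. Our counting of zeros is in the manner of the Markov–Krein theory [6,7]. To our knowledge, the sufficiency of the inertia inequalities for arbitrary counts, the sharp number $\min(j,n-j)$, and the resulting description of the range of each eigenvalue are new.

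Section 2 fixes notation and restates the problem in terms of quadrature rules. Section 3 shows when the nodes of a rule can be moved in prescribed directions. This is applied to disjoint intervals in Section 4, and to the full problem in Section 5. Section 6 returns to harmonic Ritz values, and Section 7 gives a small example.

## 2. Notation for Lanczos Data and Quadrature Rules

Fix $j\ge1$. As in [12], $T_j$ is symmetric tridiagonal with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_2,\dots,\beta_j$, and $\hat T_j$ is $T_j$ with the row $\beta_{j+1}e_j^t$ appended. All the $\beta_i$ are positive. A real symmetric matrix $A$ is *compatible* with these data if

$$AV_j=V_{j+1}\hat T_j,\qquad V_k=[v_1,\dots,v_k], \tag{2.1}$$

for some orthonormal $v_1,\dots,v_{j+1}$. Any such set of vectors can be carried to any other by an orthogonal matrix, so knowing the vectors would tell us nothing more about the spectrum. Eigenvalues are counted with multiplicity and numbered in increasing order. A *Jacobi matrix* is a symmetric tridiagonal matrix with positive off-diagonal entries. One compatible matrix is the Jacobi matrix $T$ of order $j+1$ whose first $j$ columns are $\hat T_j$ and whose last diagonal entry is zero.

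Let $\mathbb P_r$ denote the real polynomials of degree at most $r$. Define $p_0=1,p_1,\dots,p_j$ by $\lambda(p_0,\dots,p_{j-1})=(p_0,\dots,p_j)\hat T_j$. Then (2.1) gives $v_{k+1}=p_k(A)v_1$. The products $p_ap_b$ span $\mathbb P_{2j}$, so the functional

$$\mathcal L(p)\equiv v_1^tp(A)v_1,\qquad p\in\mathbb P_{2j}, \tag{2.2}$$

is the same for all compatible $A$. Conversely, if $v^tp(A)v=\mathcal L(p)$ on $\mathbb P_{2j}$, then the vectors $p_k(A)v$ are orthonormal and satisfy (2.1), so $A$ is compatible.

For a polynomial $q$ of degree $g\le 2j$ put

$$G(q)\equiv V_d^tq(A)V_d,\qquad d=j+1-\lceil g/2\rceil. \tag{2.3}$$

Its entries are $\mathcal L(qp_ap_b)$ with $a,b<d$. Thus $G(q)$ depends only on the data, and it is the leading $d\times d$ block of $q(T)$.

A *region* $\Omega$ is a nonempty finite union of closed intervals of positive length, bounded or not. If it has $g$ boundary points in $\mathbb R$, its *index* is $\lceil g/2\rceil$. Let $q_\Omega=\pm\prod_{\xi\in\partial\Omega}(\lambda-\xi)$, with the sign that makes $q_\Omega$ negative inside $\Omega$, and define

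$$\nu(\Omega)\equiv\text{the number of eigenvalues of }G(q_\Omega)\text{ that are }\le0. \tag{2.4}$$

We set $\nu(\Omega)=0$ if the index exceeds $j$. The only region of index zero is $\mathbb R$, and $\nu(\mathbb R)=j+1$.

The regions of index one are half-lines, bounded intervals and exteriors of bounded intervals. For a half-line, $\nu$ counts the Ritz values in it. For $\Omega=[\mu,\tau]$,

$$G(q_\Omega)=(T_j-\mu I)^2+\beta_{j+1}^2e_je_j^t-(\tau-\mu)(T_j-\mu I). \tag{2.5}$$

The first two terms have a positive definite sum, so $\nu$ counts the harmonic Ritz values $\mu+\tilde\theta$ of [12, Section 7] in $(\mu,\tau]$. This is Lehmann's count.

**Passing to the circle**

To keep eigenvalues from escaping to infinity we write $\lambda=-\cot\phi$ with $0<\phi<\pi$, and regard $\mathbb R$ as part of the circle $\Gamma=\mathbb R/\pi\mathbb Z$. The point $\phi=0$ represents $\infty$. Let $\mathbb F_r$ be the space of real homogeneous forms of degree $r$ in $\cos\phi$ and $\sin\phi$. The map

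$$p\longmapsto \sin^r\!\phi\;p(-\cot\phi)$$

identifies $\mathbb P_r$ with $\mathbb F_r$ and respects products. A nonzero member of $\mathbb F_r$ has at most $r$ zeros on $\Gamma$, counted with multiplicity. Forms of even degree are functions on $\Gamma$.

A linear functional $M$ on $\mathbb F_{2j}$ is *definite* if $M(f^2)>0$ for all nonzero $f\in\mathbb F_j$. The functional $L$ that corresponds to $\mathcal L$ is definite. A *rule* for a definite $M$ is a representation

$$M(f)=\sum_{k=1}^Nw_kf(\phi_k),\qquad f\in\mathbb F_{2j},$$

with positive weights $w_k$ and distinct nodes $\phi_k\in\Gamma$. We need three standard facts.

(I) Every rule has $N\ge j+1$. Otherwise a nonzero member of $\mathbb F_j$ would vanish at all the nodes.

(II) By Carathéodory's theorem, some subset of at most $2j+1$ of the nodes also carries a rule for $M$.

(III) The weights sum to $M((\cos^2\phi+\sin^2\phi)^j)$. So if definite functionals converge to a definite $M$ and have rules with a bounded number of nodes, then the nodes and weights converge along a subsequence. Dropping zero weights and merging equal nodes leaves a rule for $M$.

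**Lemma 1** *A symmetric matrix is compatible if and only if its eigenvalues include the nodes of a rule for $L$.*

*Proof* As $v$ varies, $p\mapsto v^tp(A)v$ runs through all nonnegative combinations of evaluations at the eigenvalues of $A$. Passing to forms multiplies each weight by a positive number. Now use (2.2) and its converse. ∎

Let $U\subset\Gamma$ be a union of $s\ge1$ disjoint closed arcs $[a_i,b_i]$, where always $0<b_i-a_i<\pi$. The form

$$q_U=\prod_{i=1}^s\sin(\phi-a_i)\sin(\phi-b_i)$$

is negative inside $U$ and positive outside. Let $\nu_M(U)$ be the largest dimension of a subspace of $\mathbb F_{j-s}$ on which $M(q_Uf^2)\le0$, and let it be zero if $s>j$.

The closure in $\Gamma$ of a region $\Omega$ of index $s\ge1$ is such a set $U$, with $s$ arcs. Two unbounded intervals join into one arc, while a single unbounded interval acquires $\infty$ as an end. The form corresponding to $q_\Omega\in\mathbb P_{2s}$ has the same $2s$ zeros and the same sign as $q_U$, so $\nu(\Omega)=\nu_L(U)$.

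**Lemma 2** *Let $M$ be definite and let $U$ consist of $s$ arcs.*

*(i) Every rule for $M$ has at least $\nu_M(U)$ nodes in $U$.*

*(ii) If some rule for $M$ has exactly $j+s$ nodes, among them all $2s$ ends of $U$ and $c$ interior points of $U$, then $\nu_M(U)\ge c+1$.*

*Proof* (i) Otherwise there is a nonzero $f\in\mathbb F_{j-s}$ with $M(q_Uf^2)\le0$ that vanishes at the nodes in $U$. Since $q_U>0$ at the other nodes, $f$ vanishes there too. By (I) it has too many zeros.

(ii) At most $j-s-c$ nodes lie outside $U$. The members of $\mathbb F_{j-s}$ that vanish at them form a subspace of dimension at least $c+1$, and $M(q_Uf^2)\le0$ on this subspace. ∎

**Corollary 1** *A compatible matrix has at least $\nu(\Omega)$ distinct eigenvalues in every region $\Omega$.*

## 3. Moving the Nodes of a Rule

Throughout this section we fix a rule with $N$ nodes for a definite functional $M$.

**Lemma 3** *Let $P$ be a set of nodes with $2N-|P|>2j$, for instance the empty set. If $M$ and the nodes in $P$ are changed by sufficiently small amounts, then the weights and the other nodes can be adjusted to give a rule for the new functional. The adjustments tend to zero with the changes.*

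*Proof* Differentiate the functional $f\mapsto\sum w_kf(\phi_k)$ with respect to the weights and the nodes outside $P$. A form annihilated by the range of this derivative vanishes on $P$ and has double zeros at the other nodes, so it is zero. The derivative is therefore onto, and the implicit function theorem applies. ∎

Now mark some nodes with $-$ and some others with $+$, and choose a finite set $Z\subset\Gamma$ containing no node. We wish to move the $-$ nodes backward, move the $+$ nodes forward, and create new nodes at $Z$.

A *trap* is a closed arc that runs forward from a $-$ node to a $+$ node and has no marked node and no point of $Z$ in its interior. Distinct traps are disjoint.

**Lemma 4** *If there are fewer than $N-j$ traps, then $M$ has rules whose nodes are the points of $Z$ together with arbitrarily small displacements of the given nodes, and in which every marked node has moved strictly in the direction of its mark.*

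*Proof* Let $\Phi(w,\phi,y)$ be the functional $f\mapsto\sum_k w_kf(\phi_k)+\sum_{z\in Z}y_zf(z)$. Its derivative $D$ at the given rule, where $y=0$, sends $(\dot w,\dot\phi,\dot y)$ to

$$f\longmapsto\sum_k\big(\dot w_kf(\phi_k)+w_k\dot\phi_kf'(\phi_k)\big)+\sum_{z}\dot y_zf(z).$$

As in Lemma 3, $D$ is onto. Hence the level set $\Phi=M$ is locally a manifold with tangent space $\ker D$. Write $\sigma_k=\pm1$ for the marks. Let $K$ be the open convex cone on which $\sigma_k\dot\phi_k>0$ for all marked nodes and $\dot y_z>0$ for all $z$. If $K$ meets $\ker D$, a curve in the level set with such a tangent supplies the required rules.

Suppose it does not. Then $0$ can be separated from the open convex cone $DK$. So there is a nonzero $f\in\mathbb F_{2j}$ that vanishes at every node and satisfies

$$f'(\phi_k)=0\ \ (\text{unmarked}),\qquad \sigma_kf'(\phi_k)\ge0\ \ (\text{marked}),\qquad f\ge0\ \text{ on }Z. \tag{3.1}$$

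Define the *excess* of a zero of $f$ to be its multiplicity, reduced by 2 if the zero is a node. The total excess is at most $2j-2N<0$. The only zeros with negative excess are simple zeros at nodes, whose excess is $-1$. In particular $f$ changes sign.

The zeros of odd multiplicity divide $\Gamma$ into arcs on which alternately $f\le0$ and $f\ge0$. The closed arcs of the first kind are disjoint and contain every zero of odd multiplicity. On such an arc $[a,b]$ the two ends have odd excess at least $-1$, and interior zeros have even excess at least $0$. The arc therefore contributes at least $0$, with one exception: it contributes $-2$ if both ends are simple zeros at nodes and all interior zeros have excess $0$.

In the exceptional case $f'(a)<0<f'(b)$, so by (3.1) $a$ is marked $-$ and $b$ is marked $+$. No point of $Z$ lies in the arc, since it would be a zero of positive excess. Somewhere along the arc a mark $-$ is followed directly by a mark $+$, so the arc contains a trap.

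Thus the total excess is at least $-2$ times the number of traps. This is greater than $2j-2N$, a contradiction. ∎

Lemmas 2 and 4 complement each other. Either the nodes can be moved, or there are $s=N-j$ traps, and then Lemma 2(ii) applies to their union.

## 4. Several Disjoint Intervals

We first leave the order of $A$ free and prescribe nothing between the intervals.

**Theorem 1** *Let $I_1,\dots,I_m$ be disjoint compact intervals of positive length, and let $c_1,\dots,c_m$ be nonnegative integers. There is a compatible matrix, of some order, with exactly $c_i$ eigenvalues in each $I_i$ if and only if*

$$\sum_{i\in S}c_i\ \ge\ \nu\Big(\bigcup_{i\in S}I_i\Big)\qquad\text{for every nonempty }S\subset\{1,\dots,m\}. \tag{4.1}$$

For $m=1$ this is Lehmann's theorem together with its optimality. When every $c_i=0$ it is the classical positivity criterion for gaps.

**Justification**

Necessity is Corollary 1. We prove sufficiency on the circle, which is the form needed in Section 5.

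**Lemma 5** *Let $I_1,\dots,I_m$ be disjoint closed arcs, and write $I_S=\bigcup_{i\in S}I_i$. If nonnegative integers $c_i$ satisfy $\sum_{i\in S}c_i\ge\nu_L(I_S)$ for all nonempty $S$, then $L$ has a rule with at most $c_i$ nodes in each $I_i$.*

*Proof* Let $E$ be the complement of the arcs, and let $L_0$ be the sum of the evaluations at $j+1$ distinct points of $E$. For $t\ge0$ the functional $M_t=L+tL_0$ is definite. Since $q_{I_S}>0$ on $E$,

$$\nu_{M_t}(I_S)\le\nu_L(I_S)\le\sum_{i\in S}c_i. \tag{4.2}$$

Call $t$ *good* if $M_t$ has a rule with at most $c_i$ nodes in each $I_i$. A small displacement cannot increase the number of nodes in a closed arc, so by Lemma 3 the good set is open in $[0,\infty)$. Lemma 3, applied to $L_0$ and its perturbation $L_0+L/t$, also shows that all large $t$ are good. Let $t_*$ be the infimum of the good set. It is enough to show that $t_*$ is good, for then openness forces $t_*=0$.

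By (II) and (III), $M_{t_*}$ has a rule with at most $c_i$ nodes in the *interior* of each $I_i=[a_i,b_i]$. Let it have $N$ nodes, and call $I_i$ *full* if it has exactly $c_i$ interior nodes. Mark $a_i$ with $-$ if it is a node. Mark $b_i$ with $+$ if it is a node and $I_i$ is full. Let $Z$ consist of one point, not a node, from each component of $E$.

Every trap is then a full arc $I_i$ with nodes at both ends. If there were $N-j$ such arcs, Lemma 2(ii) applied to their union would contradict (4.2). So Lemma 4 applies. After the displacement a full arc contains only its $c_i$ interior nodes. Any other arc contains its interior nodes, of which there are fewer than $c_i$, and possibly the node from $b_i$. Hence $t_*$ is good. ∎

To finish the proof of Theorem 1, take the rule from Lemma 5. If $\infty$ is a node, move it by Lemma 4 with a single mark; this does not increase any count. Form the diagonal matrix of the nodes, and append diagonal entries in the $I_i$ until the counts are exact. The result is compatible by Lemma 1. ∎

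## 5. The Attainable Eigenvalue Counts

Shifts $\mu_1<\dots<\mu_m$ divide the line into open *cells*

$$C_0=(-\infty,\mu_1),\quad C_1=(\mu_1,\mu_2),\quad\dots,\quad C_m=(\mu_m,\infty).$$

Let $n_0,\dots,n_m$ be nonnegative integers with sum $n>j$. A *cell region* $\Omega$ is the closure of a nonempty union of cells, and $n(\Omega)$ is the sum of the $n_i$ over those cells. Here is the main result.

**Theorem 2** *The following are equivalent.*

*(a) Some compatible matrix of order $n$ has exactly $n_i$ eigenvalues in each $C_i$.*

*(b) $n(\Omega)\ge\nu(\Omega)$ for every cell region $\Omega$.*

*(c) $n(\Omega)\ge\nu(\Omega)$ for every cell region of index at most $\min(j,n-j)$.*

*When they hold, the matrix in (a) can be taken to be a Jacobi matrix with leading block $\hat T_j$.*

**Corollary 2** *A symmetric matrix of order $n>j$ is compatible if and only if it has at least $\nu(\Omega)$ eigenvalues in every region $\Omega$ of index at most $\min(j,n-j)$.*

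The bound on the index is sharp, whatever the data may be.

**Theorem 3** *Let $1\le s\le\min(j,n-j)$. There is a symmetric matrix $B$ of order $n$ that has at least $\nu(\Omega)$ eigenvalues in every region $\Omega$ of index less than $s$, but has no eigenvalue in a certain union $\Omega_0$ of $s$ disjoint compact intervals with $\nu(\Omega_0)\ge1$.*

If the ends of $\Omega_0$ are taken as shifts, the counts of $B$ satisfy every inequality of index less than $s$ and yet are not attainable. In particular, whenever $j\ge2$ and $n\ge j+2$, there is a spectrum that obeys Lehmann's theorem for *every* shift and is nevertheless excluded by the data.

**Justification**

The proof of Lemma 5 creates nodes freely, which is not allowed when $n$ is fixed. We therefore label the eigenvalues and give each one a window. A *configuration* is a nondecreasing real sequence $(x_k)_{k\in\mathbb Z}$ with $x_{k+n}=x_k+\pi$ whose terms, taken modulo $\pi$, include the nodes of a rule for $L$. Configurations exist, because $T$ has order $j+1\le n$. By (III), a limit of configurations is a configuration.

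**Lemma 6** *Let $(l_k)$ and $(u_k)$ be nondecreasing sequences with $l_k<u_k$, $l_{k+n}=l_k+\pi$ and $u_{k+n}=u_k+\pi$. Suppose that no configuration satisfies $l_k<x_k<u_k$ for all $k$. Then there are integers*

$$k_1<k_1'<k_2<k_2'<\dots<k_s<k_s'<k_1+n,\qquad 1\le s\le\min(j,n-j),$$

*with $u_{k_i}<l_{k_i'}$, such that the arcs $I_i=[u_{k_i},l_{k_i'}]$ are disjoint in $\Gamma$ and every rule for $L$, however many nodes it has, has more than $\sum_i(k_i'-k_i-1)$ nodes in their union.*

*Proof* Let $t\ge0$ be the least number for which some configuration $(x_k)$ satisfies $l_k-t\le x_k\le u_k+t$ for all $k$. It exists by compactness. Put $W_k=(l_k-t,u_k+t)$. No configuration has $x_k\in W_k$ for all $k$. This follows from minimality if $t>0$, and from the hypothesis if $t=0$.

The same is true if we drop the requirement that the sequence be nondecreasing. Indeed, suppose $y_k\in W_k$ and $y_{k+n}=y_k+\pi$ for all $k$. If $y_k>y_{k+1}$, exchange these two terms, and likewise all their translates. Both stay in their windows, because the ends of the windows are monotone. Each exchange lowers $\sum_{k=1}^n(y_k-k\pi/n)^2$. The bounded windows allow only finitely many arrangements, so the exchanges end with a nondecreasing sequence.

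Take a rule whose nodes occur in $(x_k)$. It has $N$ nodes, where $j<N\le n$. For each node select one residue class of indices $k$ modulo $n$ for which $x_k$ represents that node, and call these indices *used*. On the used indices $x_k$ is strictly increasing. Mark a node $-$ if its used index has $x_k=u_k+t$, and $+$ if it has $x_k=l_k-t$.

To choose $Z$, consider the traps that occur when $Z$ is empty. Each has the form $[x_a,x_b]$ with used indices $a<b<a+n$. If there is an unused $k$ with $a<k<b$ such that $W_k$ meets $(x_a,x_b)$, choose one such $k$, and put into $Z$ a point of the intersection that is not a node. Since the traps are disjoint, so are their index ranges modulo $n$, and no class is chosen twice. The traps for this $Z$ are exactly those that received no point.

If fewer than $N-j$ traps remained, Lemma 4 would move every node into the open window of its used index. We could then give each point of $Z$ to its chosen index, and give every other class an arbitrary point of its window. We have seen that this is impossible.

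So we may select $s=N-j$ of the remaining traps. Clearly $s\le n-j$. Their $2s$ ends are distinct nodes, so $2s\le j+s$ and $s\le j$.

For a selected trap $[x_a,x_b]=[u_a+t,\,l_b-t]$, let $k$ be the largest index with $u_k=u_a$, and let $k'$ be the smallest with $l_{k'}=l_b$. Since $l_k<u_k<l_{k'}$, we have $a\le k<k'\le b$. If $k<r<k'$, then $u_r+t>x_a$ and $l_r-t<x_b$, so $W_r$ meets $(x_a,x_b)$. The trap received no point, so $r$ is used. Thus the trap has at least $k'-k-1$ interior nodes.

By Lemma 2(ii) followed by Lemma 2(i), every rule has more than $\sum(k'-k-1)$ nodes in the selected traps, and each trap lies in its arc $[u_k,l_{k'}]$. Translate the pairs $(k,k')$ into one period and number them in order. The arcs are disjoint because $l_{k_i'}\le l_{k_{i+1}}<u_{k_{i+1}}$, where $k_{s+1}=k_1+n$. ∎

*Proof of Theorem 2* The matrix in (a) has no eigenvalue at a shift, so Corollary 1 gives (b). Clearly (b) gives (c).

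Assume (c), and regard the cells as intervals of angles in $(0,\pi)$. Let $(l_k,u_k)$ be $C_0$ for the first $n_0$ of the indices $1,\dots,n$, then $C_1$ for the next $n_1$, and so on. Extend the windows periodically. By Lemma 1, a configuration in these windows gives a matrix $\operatorname{diag}(-\cot x_1,\dots,-\cot x_n)$ satisfying (a).

Suppose there is no such configuration, and take the arcs $I_1,\dots,I_s$ of Lemma 6. Each is the closure of a union of cells. Let $c_i$ be the total count of the cells in $I_i$. A window contained in $[u_{k_i},l_{k_i'}]$ has its index strictly between $k_i$ and $k_i'$, so $c_i\le k_i'-k_i-1$.

Every nonempty union of some of these arcs corresponds to a cell region of index at most $s\le\min(j,n-j)$. Hence (c) is enough to apply Lemma 5, which gives a rule with at most $\sum c_i$ nodes in the arcs. This contradicts Lemma 6, and (a) follows.

Finally, (a) provides a rule with at most $n_i$ nodes in each $C_i$ and none elsewhere. Apply Lemma 4 with no marks and with $Z$ chosen to bring each cell up to $n_i$ nodes. We obtain a diagonal matrix with $n$ distinct eigenvalues and a starting vector with no zero component that satisfy (2.2). The Lanczos process then runs for $n$ steps and produces the required Jacobi matrix. ∎

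*Proof of Corollary 2* Necessity is Corollary 1. For sufficiency, place shifts at a small distance $\varepsilon$ on both sides of each distinct eigenvalue. Theorem 2 gives a rule with at most $n$ nodes, all within $\varepsilon$ of the spectrum. Let $\varepsilon\to0$ and use (III) and Lemma 1. ∎

*Proof of Theorem 3* Extend $\hat T_j$ to any Jacobi matrix of order $N=j+s$. Its eigenvectors have nonzero first components, so its eigenvalues $\xi_1<\dots<\xi_N$ are exactly the nodes of a rule for $L$. Since $2s\le N$ we may put

$$\Omega_0=[\xi_1,\xi_2]\cup[\xi_3,\xi_4]\cup\dots\cup[\xi_{2s-1},\xi_{2s}],$$

and Lemma 2(ii) gives $\nu(\Omega_0)\ge1$. Let $\eta_i=\xi_i+(-1)^i\varepsilon$ for $i\le2s$, and $\eta_i=\xi_i$ otherwise. Let $B$ be diagonal, with entries $\eta_1,\dots,\eta_N$ and $n-N$ further copies of $\eta_N$. For small $\varepsilon>0$ it has no eigenvalue in $\Omega_0$.

If $P$ is a set of at most $2s-2$ indices, then $2N-|P|>2j$. By Lemma 3, for small $\varepsilon$ there is a rule for $L$ with nodes $\zeta_1<\dots<\zeta_N$ such that $\zeta_i=\eta_i$ for $i\in P$. There are finitely many $P$, so one $\varepsilon$ serves for all.

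Let $\Omega$ have index less than $s$. If it contains every $\eta_i$, there is nothing to prove, since $N\ge j+1\ge\nu(\Omega)$. Otherwise let $U$ be its closure in $\Gamma$. For each arc of $U$, go round $\Gamma$ in both directions to the first $\eta_i$ outside $U$, and put those indices into $P$. Then $|P|\le2s-2$.

In the corresponding rule, a node $\zeta_i$ in an arc of $U$ lies strictly between the points chosen for that arc. The $\zeta_i$ and the $\eta_i$ have the same cyclic order, so $\eta_i$ also lies strictly between them, and therefore $\eta_i\in U$. By Lemma 2(i) this happens for at least $\nu(\Omega)$ indices. ∎

## 6. Harmonic Ritz Values for Several Shifts

Choose $r$ of the shifts, where $0\le r\le2j-1$, and let $\omega$ be the monic polynomial with these zeros. With $d=j-\lfloor r/2\rfloor$, the pencil

$$G\big((\lambda-\tau)\omega\big)=V_d^tA\,\omega(A)V_d-\tau\,V_d^t\omega(A)V_d \tag{6.1}$$

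is determined by the data. We call a real $\tau$ a *harmonic Ritz value for these shifts* if the rank of (6.1) at $\tau$ is less than its maximum over all $\tau$. For a regular pencil these are its real eigenvalues.

The case $r=0$ gives the ordinary Ritz values. By (2.5), the case $r=1$ gives the values $\mu+\tilde\theta$ of [12]. In general (6.1) is the Rayleigh–Ritz pencil for the possibly indefinite product $y^t\omega(A)x$, which takes the place of the product $y^tAx$ in the pseudo-Lanczos process of [12].

**Theorem 4** *Suppose the counts $n_0,\dots,n_m$ satisfy the conditions of Theorem 2, and let $1\le h\le n$. As $A$ runs through the compatible matrices of order $n$ with these counts, $\lambda_h(A)$ runs through an open interval $R_h$. Each finite end of $R_h$ is either a shift or a harmonic Ritz value for a set, possibly empty, of at most $2\min(j,n-j)-1$ of the shifts.*

So $R_h$ is the optimal inclusion interval for $\lambda_h$, given the Lanczos data, the order, and the inertia of each nonsingular $A-\mu_iI$.

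**Justification**

*No end is attained.* Take a compatible matrix with the given counts, and a rule whose nodes are among its eigenvalues. Mark every node $+$. There are no traps, so Lemma 4 increases all the nodes slightly. The remaining eigenvalues can be increased freely. Thus all eigenvalues can be raised by arbitrarily small amounts, keeping compatibility and the counts. In the same way they can all be lowered.

*$R_h$ is an interval.* Let $x'$ and $x''$ be the configurations formed from the ordered eigenvalues of two such matrices, with terms $1,\dots,n$ in $(0,\pi)$. Suppose $x_h'<\psi<x_h''$. Start with $l_k=\min(x_k',x_k'')$ and $u_k=\max(x_k',x_k'')$. For $1\le k\le h$ replace $u_k$ by $\min(u_k,\psi)$, and for $h\le k\le n$ replace $l_k$ by $\max(l_k,\psi)$. Treat the translates alike. The sequences remain nondecreasing, and

$$l_k\le u_k,\qquad l_h=u_h=\psi,\qquad x_k'\le u_k,\qquad x_k''\ge l_k.$$

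Also $x_k'\ge l_k$ unless $l_k$ was changed, and $x_k''\le u_k$ unless $u_k$ was changed.

Suppose that for some $\varepsilon>0$ no configuration lies in the windows $(l_k-\varepsilon,u_k+\varepsilon)$. Take the pairs $(k_i,k_i')$ of Lemma 6 for these windows; they satisfy $u_{k_i}<l_{k_i'}$. If $u_{k_i}$ was changed, then after a translation $u_{k_i}=\psi$ and $k_i\le h<k_i'$. If $l_{k_i'}$ was changed, then after a translation $l_{k_i'}=\psi$ and $k_i<h\le k_i'$. The index ranges are disjoint modulo $n$, and each contains at most one index congruent to $h$. So changes of both kinds could occur only in a single pair with $u_{k_i}=l_{k_i'}$, which is excluded.

Hence one of $x'$ and $x''$ satisfies $x_{k_i}\le u_{k_i}$ and $x_{k_i'}\ge l_{k_i'}$ for every $i$. It has at most $k_i'-k_i-1$ terms in $[u_{k_i}+\varepsilon,\,l_{k_i'}-\varepsilon]$, contrary to Lemma 6.

A configuration therefore exists for every $\varepsilon$. In the limit we obtain one with $x_h=\psi$ and with each $x_k$ between $x_k'$ and $x_k''$, hence in the correct open cell. Thus $-\cot\psi\in R_h$.

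*The ends.* Let $\tau_0=\sup R_h$ be finite and not a shift, so that it lies in a cell $C$. For $\tau\in C$, we have $\tau<\tau_0$ exactly when some compatible matrix with the given counts has $\lambda_h>\tau$. By raising its eigenvalues slightly we may assume that none equals $\tau$.

Now add $\tau$ to the shifts. By Theorem 2, $\tau<\tau_0$ if and only if the count of $C$ can be divided between its two parts so that fewer than $h$ eigenvalues lie below $\tau$ and condition (c) holds. This test depends on $\tau$ only through finitely many integers $\nu(\Omega)$, for regions with $\tau\in\partial\Omega$ and index at most $\min(j,n-j)$. Its outcome changes at $\tau_0$, so one of these integers is not constant near $\tau_0$.

Up to sign, the corresponding matrix is a pencil (6.1) with $r+1\le2\min(j,n-j)$. The inertia of a symmetric pencil is constant near any point where its rank is maximal. So the rank drops at $\tau_0$. The infimum is treated in the same way. ∎

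## 7. An Example

Take $j=2$, $\alpha_1=\alpha_2=0$ and $\beta_2=\beta_3=1$. The values of $\mathcal L$ on $1,\lambda,\dots,\lambda^4$ are $1,0,1,0,2$. Let $3/2\le\rho<\sqrt{7/3}$. Suppose that $n=4$, that the shifts are $-\rho,-\frac12,\frac12,\rho$, and that the counts are $1,0,2,0,1$.

The Ritz values are $\pm1$, and a shift has as many harmonic Ritz values to its right as Ritz values. So of the four shifts only $\mu=\frac12$ gives a Lehmann upper bound for $\lambda_4$. For this shift the determinant of (2.5) vanishes when $3\tau^2-2\tau-7=0$, and hence

$$\rho<\lambda_4\le(1+\sqrt{22})/3\approx1.897. \tag{7.1}$$

Now take $\Omega=[-\rho,-\frac12]\cup[\frac12,\tau]$. The matrix $G(q_\Omega)$ is the scalar

$$\mathcal L\big((\lambda+\rho)(\lambda^2-\tfrac14)(\lambda-\tau)\big)=(7-3\rho\tau)/4.$$

At $\tau=7/(3\rho)$, the harmonic Ritz value for the first three shifts, we have $\nu(\Omega)=1$. Only $\lambda_4$ can lie in $\Omega$, and $R_4$ is open, so

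$$\rho<\lambda_4<7/(3\rho). \tag{7.2}$$

To see that the counts are attainable and that this upper bound is optimal, consider the interpolatory formula with nodes $-\rho,-\frac12,\frac12,\tau$. It is exact on $\mathbb P_4$ because $\mathcal L(q_\Omega)=0$. Its weights are positive multiples of

$$\tau,\qquad \tfrac23-(\tau-\rho),\qquad \tfrac23+(\tau-\rho),\qquad \rho,$$

and these are positive since $0<\tau-\rho\le\frac1{18}$. Mark the first three nodes $-,+,-$. There is one trap and $N-j=2$. Lemma 4 therefore gives compatible matrices with the stated counts and with $\lambda_4$ arbitrarily close to $7/(3\rho)$.

For $\rho=3/2$ the intervals (7.1) and (7.2) have lengths of about $0.397$ and $0.056$. As $\rho$ increases to $\sqrt{7/3}$, the length of (7.2) tends to zero while that of (7.1) stays above $0.36$.

## 8. Conclusions

Lehmann's bounds for a Krylov subspace are the first members of a family of inertia inequalities, and this family describes exactly the eigenvalue counts that the Lanczos coefficients allow. After $j$ steps on a matrix of order $n$, unions of up to $\min(j,n-j)$ intervals are sufficient, and fewer are not. The connection found in [12] between optimal intervals and harmonic Ritz values persists when the inertia is known at several shifts, provided that harmonic Ritz values are formed for sets of shifts.

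The results assume exact arithmetic and a single starting vector. We make no claim of sufficiency for block Krylov subspaces or for general trial subspaces. Each inequality requires only the inertia of a band matrix of order at most $j+1$. However, the number of inequalities can grow exponentially with the number of shifts, and we have not addressed how to find a violated one efficiently.
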